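# The Exact Expressive Gain of Cross-Head Score Mixing in Attention

Claude

*Autonomous unpublished manuscript*

## Abstract

ScoreMixer-in-Attention (SMA), the attention module of the GECO solver, passes the logits of all heads through a small shared network. Its existing analysis shows that a concatenation variant strictly contains MatNet attention. That separation concerns exact equality of pre-softmax scores, so it does not exclude imitating SMA with more heads. We determine exactly how far additional heads can go. Say that a head has *coupling order* $g$ if its score is a continuous function of the edge features and of $g$ query–key bilinear forms. On $M$ keys with values of norm at most one, the worst-case error of replacing an SMA head by arbitrarily many heads of order $g$ is

$$\Gamma(g,M)=\min_{\deg p<g}\Big(|p(0)-1|+\sum_{n=1}^{M-1}|p(n)|\Big).$$

The worst case is approached by SMA with only $g+1$ heads and $g$ hidden units. Accuracy $\varepsilon$ therefore requires order $\Theta(\min\{M,\sqrt{M(1+\ln(1/\varepsilon))}\})$, and this order suffices. MatNet has order one, and $\Gamma(1,M)=1$ is the error of outputting zero. We also show that the original additive SMA can simulate every MatNet layer, and that mixer width gives a strict hierarchy that no number of heads can collapse.

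## 1 Introduction

Neural solvers for routing and scheduling often place edge information inside the attention scores. MatNet (Kwon et al., 2021) gives each head its own score network. GOAL (Drakulic et al., 2025) adds edge terms to queries and keys. GECO (Anonymous, 2027) uses SMA, in which one narrow network reads and updates the scores of all heads. Among these designs, only SMA lets a score depend nonlinearly on several query–key products.

The GECO paper supports this design with a comparison of score maps. Its Propositions C.3 and C.4 exhibit an SMA score that is neither a MatNet score nor a GOAL score. Its Proposition C.5 concludes that a wide concatenation variant of SMA strictly contains MatNet. Two issues remain. First, distinct score maps may be very close. Second, a layer outputs a signed combination of heads, so a score that no single head can represent might still be imitated by many heads together. We therefore ask: *how much of the effect of score mixing can be recovered by adding heads?*

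We answer this question for the output of a whole attention layer. The approximating layer may have any number of heads, any head dimension, any continuous score networks and any weights.

| | Anonymous (2027) | This paper |
|---|---|---|
| Object compared | pre-softmax scores | layer outputs |
| Design containing MatNet | concatenation variant | additive SMA, with auxiliary heads (Prop. 4.5) |
| Separation from MatNet and GOAL | scores are unequal | error tends to that of the zero output (Thm. 4.4) |
| Competitors coupling $g$ products | not treated | exact worst-case error $\Gamma(g,M)$ (Thm. 4.1) |
| Effect of mixer width | not treated | strict hierarchy (Cor. 4.2) |

## 2 Related Work

**Mixing across heads.** Talking-heads attention (Shazeer et al., 2020) mixes heads linearly. DAPE (Zheng et al., 2024) applies a network to the logits and positional biases of all heads. Interleaved head attention (Duvvuri et al., 2026) strictly contains standard attention because it can be nonlinear on repeated tokens. That test cannot separate SMA from MatNet, since both are linear on repeated keys.

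**Lower bounds for attention.** Amsel et al. (2024) show that replacing a full-rank head can take exponentially many low-rank heads. We borrow their view of a head as an arbitrary function of projected keys multiplied by linear values. Hsu (2026) and Rajaraman et al. (2026) bound the number of heads needed for parity. These results give finite lower bounds on the head count, whereas our bounds hold for every number of full-rank heads. Raikova (2026) allows unlimited heads, but studies convex mixtures of scalar heads on a fixed input. We allow signed combinations and approximate a function of the input.

**Sources of the techniques.** The obstruction to approximation by sums of ridge functions is classical (Lin & Pinkus, 1993). For two keys, our version of it is John's (1938) ultrahyperbolic equation, and Appendix C adapts Ásgeirsson's (1937) mean value identity. The use of Ramsey's theorem to reduce to order-invariant rules follows Yao (1981). Thue–Morse words and polynomials in the rank come from sequence reconstruction (Manvel et al., 1991; Krasikov & Roditty, 1997). Chierichetti et al. (2024) recover choice probabilities on $M$ items from subsets of about $\sqrt M$ items, which parallels one step of our upper bound. The extremal problem defining $\Gamma$ and its asymptotics are due to Borwein et al. (1999; 2013). Our contribution is to prove that this quantity is exactly the approximation error between the attention classes.

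## 3 Methodology

Sec. 3.1 defines the layers being compared. Sec. 3.2 constructs the SMA layers used in the lower bounds. Sec. 3.3 studies the constant that governs the error.

### 3.1 Attention Layers and Coupling Order

Consider one query $q\in\mathbb R^d$, keys $k_1,\dots,k_M\in\mathbb R^d$ with $M\ge2$, and edge features $e_1,\dots,e_M\in\mathbb R^{d_e}$. A layer with $C$ heads computes

$$F=\sum_{c=1}^C\sum_{j=1}^M \operatorname{softmax}_j\big(f_c(q,k_1,e_1),\dots,f_c(q,k_M,e_M)\big)\,V_ck_j, \tag{1}$$

where $V_c$ is the product of the value and output projections of head $c$.

**Score maps.** Write $a_c=q^\top B_ck$ and $a=(a_1,\dots,a_C)$. As formalized by Anonymous (2027), the four designs are

$$\begin{aligned}
\text{SMA:}\quad & f=u+W_2\,\sigma(W_1u),\qquad u=a+W_ee,\\
\text{Concat:}\quad & f=P[a;e]+W_2\,\sigma(W_1[a;e]),\\
\text{MatNet:}\quad & f_c=w_c^\top\operatorname{ReLU}(U_c[a_c;e]),\\
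\text{GOAL:}\quad & f_c=\langle Q_cq+Q'_ce,\;K_ck+K'_ce\rangle .
\end{aligned}$$

The *mixer width* is the number of rows of $W_1$. Unless stated otherwise, $\sigma(s)=s/(1+\exp(-s))$ is the SiLU activation used in GECO. For a single query, GECO's score calibration multiplies each head's scores by a learnable constant. This does not affect the coupling order defined next, and we set the constant to one.

**Definition 3.1** (Coupling order). *A score has order at most $g$ if it has the form*

$$h\big(q^\top B_1k,\dots,q^\top B_gk,\;e\big)$$

*for a continuous function $h$ and arbitrary matrices $B_i$. The class $\mathcal L_g$ consists of all layers (1), with any finite number of heads, whose scores have order at most $g$.*

Each head may use its own $h$ and its own matrices. Standard, talking-heads and MatNet layers lie in $\mathcal L_1$. An SMA or Concat layer of mixer width $m$ lies in $\mathcal L_{m+1}$, because each score depends on $m$ pre-activations and one residual term. At $e=0$, GOAL coincides with standard attention. All our lower bounds use $e=0$, so those for $\mathcal L_1$ also hold for GOAL.

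Given a compact input set $\mathcal K$ and a norm on outputs, let

$$\operatorname{dist}(T,\mathcal L_g)=\inf_{F\in\mathcal L_g}\ \sup_{\mathcal K}\|T-F\|.$$

### 3.2 Test Layers

Fix $g\ge 1$ and labels $v_1,\dots,v_M$. The *test inputs* have $q$ equal to the first basis vector, $e_j=0$, and

$$k_j=(x_j,v_j),\qquad x_j=(x_{j0},\dots,x_{jg})\in[-1,1]^{g+1}.$$

For $\lambda>0$, define

$$T_\lambda(x)=\sum_{j=1}^M\operatorname{softmax}_j(t)\,v_j,\qquad t_j=\lambda\Big(x_{j0}+\sum_{i=1}^g\sigma(x_{ji})\Big). \tag{2}$$

This is an SMA layer with $g+1$ heads of query–key dimension one and mixer width $g$. The fused vector of key $j$ is $(\lambda x_{j0},x_{j1},\dots,x_{jg})$. Hidden unit $i$ reads $x_{ji}$ and writes to the first head with weight $\lambda$. The first head takes the label as its value, and the other heads have zero values. For $g=1$, the score is a rescaling of the example in Proposition C.3 of Anonymous (2027).

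We use two choices of labels.

- In the **pointer test**, $v_j$ is the $j$-th basis vector of $\mathbb R^M$ and the norm is $\ell_1$. The output is the attention distribution itself.
- In the **scalar test**, $v_j=1$ for $j\le2^{g-1}$ and $v_j=-1$ otherwise.

A lower bound on the test inputs also holds on every larger input set, such as the full unit cube.

### 3.3 The Extremal Constant

For $g\ge1$, define

$$\Gamma(g,M)=\min_{\deg p<g}\ \sum_{n=0}^{M-1}\big|p(n)-\mathbf 1_{n=0}\big|, \tag{3}$$

where $p$ ranges over real polynomials. By $\ell_1$–$\ell_\infty$ duality,

$$\Gamma(g,M)=\max\Big\{\alpha_0:\ \alpha\in[-1,1]^M,\ \ \sum_{n=0}^{M-1}\alpha_np(n)=0\ \text{ whenever }\deg p<g\Big\}. \tag{4}$$

The linear constraints in (4) say that $(z-1)^g$ divides $\sum_n\alpha_nz^n$.

We use the following theorem of Borwein et al. (1999), in the form restated by Borwein et al. (2013). For $\varepsilon\in(0,1]$, consider nonzero complex polynomials $\sum_{n=0}^N\alpha_nz^n$ with $|\alpha_0|\ge\varepsilon\max_{n\ge1}|\alpha_n|$. Let $\kappa(N,\varepsilon)$ be the largest multiplicity of a zero at $1$ among them. Then, for an absolute constant $c$,

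$$\min\Big\{\tfrac16\sqrt{N(1-\ln\varepsilon)}-1,\ N\Big\}\le\kappa(N,\varepsilon)\le\min\Big\{c\sqrt{N(1-\ln\varepsilon)},\ N\Big\}. \tag{5}$$

**Proposition 3.2** (Values of $\Gamma$).

1. *$\Gamma(g,M)=0$ if and only if $M\le g$. Moreover, $\Gamma(g,g+1)=1/\binom{g}{\lfloor g/2\rfloor}$.*
2. *$\Gamma(g,M)\le1$, with equality if $M\ge\min\{2^g,\,2g^2+1\}$.*
3. *For $\varepsilon\in(0,1]$, the least $g$ with $\Gamma(g,M)<\varepsilon$ is $\Theta\big(\min\{M,\sqrt{M(1+\ln(1/\varepsilon))}\}\big)$, with absolute implied constants.*

*Proof.* (1) If $M\le g$, interpolation makes (3) zero. If $M=g+1$, every feasible $\alpha$ is a multiple of $\big((-1)^n\binom gn\big)_n$, which gives the stated value. By (4), $\Gamma$ is nondecreasing in $M$.

(2) Taking $p=0$ gives $\Gamma\le1$. If $M\ge2^g$, the coefficients of $\prod_{i=0}^{g-1}(1-z^{2^i})$ are feasible in (4) and have $\alpha_0=1$. Now let $M\ge2g^2+1$. For $\deg p<g$, the polynomial $n\mapsto p(n^2)+p(2n^2)$ has degree less than $2g$. Its central difference of order $2g$ therefore vanishes, which gives

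$$p(0)+\sum_{n=1}^g(-1)^n\frac{\binom{2g}{g+n}}{\binom{2g}{g}}\big(p(n^2)+p(2n^2)\big)=0 .$$

The nodes are distinct and at most $M-1$, and the coefficients have modulus at most one. This is again a feasible vector with $\alpha_0=1$.

(3) We have $\Gamma(g,M)\ge\varepsilon$ if and only if $g\le\kappa(M-1,\varepsilon)$. The forward direction follows from (4). For the converse, scale the polynomial so that $\alpha_0=\varepsilon$ and take real parts. Now apply (5). □

## 4 Expressivity Analysis

### 4.1 Main Results

**Theorem 4.1** (Exact error of limited coupling). *Let $g\ge1$ and $M\ge2$.*

1. *Let $T$ be a single head whose score has finite order, for example any head of an SMA or Concat layer. Fix any norm and any compact input set on which its values satisfy $\|Vk_j\|\le1$. Then*
$$\operatorname{dist}(T,\mathcal L_g)\le\Gamma(g,M).$$
2. *In the pointer test, the SMA layers (2), which have $g+1$ heads and mixer width $g$, satisfy*
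$$\lim_{\lambda\to\infty}\operatorname{dist}(T_\lambda,\mathcal L_g)=\Gamma(g,M).$$

Part 1 is proved in Appendix A and part 2 in Appendix B.

Proposition 3.2 now describes the whole range of $g$. Heads of order $g$ can approximate every mixed head arbitrarily well exactly when $M\le g$. They can reach any fixed accuracy once $g$ is a large enough multiple of $\sqrt M$. When $2g^2<M$, their worst-case error equals that of the zero output. The theorem also shows that heads of order $g+1$ are already as hard for $\mathcal L_g$ as heads of any higher order.

**Corollary 4.2** (Width hierarchy). *Let $1\le g<M$. For all large $\lambda$, the pointer test layer of mixer width $g$ is not a uniform limit of SMA or Concat layers of mixer width $g-1$. This holds for any number of heads and any continuous activation in the approximating layers.*

*Proof.* The approximating layers lie in $\mathcal L_g$, and $\Gamma(g,M)>0$. □

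### 4.2 Effects of the Output, the Activation and the Fusion

**Scalar outputs.** The largest possible gap does not depend on the $\ell_1$ norm or on a dimension that grows with $M$.

**Theorem 4.3** (Maximal gap with one output). *If $M\ge2^g$, then in the scalar test $\operatorname{dist}(T_\lambda,\mathcal L_g)\to1$ as $\lambda\to\infty$.*

The proof is in Appendix B. The default GECO module has eight heads and mixer width four, so it can realize the scalar test layer with $g=4$. On sixteen or more keys, mixers of width three therefore have the same worst-case error against this module as the zero output, however many heads they use.

**ReLU and finite weights.** Against MatNet and GOAL we obtain an explicit rate. Take the test inputs with $g=1$ and labels $v_1=1$, $v_2=-1$ and $v_j=0$ for $j>2$. Let $R_\lambda$ be the layer (2) with its score replaced by

$$t_j=\lambda x_{j0}+\operatorname{ReLU}(\lambda x_{j1}-\lambda x_{j0})=\lambda\max\{x_{j0},x_{j1}\}.$$

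This is an SMA layer with two heads and one ReLU unit, and $|R_\lambda|\le1$.

**Theorem 4.4** (Explicit gap from MatNet and GOAL). *For all $M\ge2$ and $\lambda>1$,*

$$\operatorname{dist}(R_\lambda,\mathcal L_1)\ \ge\ 1-\frac{2+20\ln\lambda}{\lambda}-(M-2)\exp(-\lambda).$$

The proof is in Appendix C.

**Additive fusion.** At the level of layers, containing MatNet does not require concatenation. We add auxiliary heads to the block construction in Proposition C.5 of Anonymous (2027).

**Proposition 4.5** (Additive SMA contains MatNet). *Every MatNet layer with $C$ heads and score networks of width $h_s$ equals a ReLU SMA layer with $2C+d_e$ heads and mixer width $Ch_s$. On compact sets, it is also a uniform limit of SiLU SMA layers of the same size.*

*Proof.* Choose the bilinear forms and $W_e$ so that the fused vector is $u=[a;e;0_C]$. Block $c$ of the mixer reads $(a_c,e)$, computes the $c$-th MatNet score, and writes it into the $c$-th of the last $C$ coordinates. The residual in that coordinate is zero. Give this head the value matrix $V_c$, and give the first $C+d_e$ heads zero values. For SiLU, use $|\sigma(\tau s)/\tau-\operatorname{ReLU}(s)|\le1/\tau$ and let $\tau\to\infty$. □

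Thus, for $d\ge3$ and either activation, the uniform closure of MatNet layers on the unit cube is strictly contained in that of additive SMA layers. By Theorems 4.3 and 4.4, one hidden unit already gives the largest possible gap.

## 5 Conclusion

Score mixing gives an attention layer expressive power that additional heads cannot supply. Against heads that couple $g$ query–key products, the worst-case gap is exactly $\Gamma(g,M)$.

The results have several limits. They concern uniform approximation by one attention layer with linear values, and make no claim about stacks with feed-forward blocks or about trained solvers. For $g\ge2$, we give no rate of convergence in $\lambda$. The upper bound does not control the number of heads. It also uses a separate score function for each head, so a shared mixer of width $g-1$ may have error larger than $\Gamma(g,M)$.

## A Proof of the Upper Bound

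We first identify weight vectors that signed combinations of heads can produce. We then find such a vector within $\Gamma(g,M)$ of the softmax. A map from $M$-tuples to $\mathbb R^M$ is *equivariant* if permuting its arguments permutes its coordinates in the same way.

### A.1 The Span of Attention Weights

**Lemma A.1.** *Let $Y\subset\mathbb R^g$ be compact. Let $\Phi:Y^M\to\mathbb R^M$ be continuous and equivariant, with $\sum_j\Phi_j=0$. Then $\Phi$ is a uniform limit of linear combinations of maps $y\mapsto\operatorname{softmax}(h(y_1),\dots,h(y_M))$ with $h\in C(\mathbb R^g)$.*

*Proof.* Let $\nu$ be a finite $\mathbb R^M$-valued Borel measure on $Y^M$ that annihilates all these softmax maps. By the Hahn–Banach and Riesz theorems, it suffices to show that $\nu$ annihilates $\Phi$.

For a real function $b$ on $Y$, write $b_j=b(y_j)$ and $\bar b=\frac1M\sum_jb_j$. Let $b$ be continuous and $\tau$ small. Take $h=\ln(1+\tau b)$, extended continuously to $\mathbb R^g$. Subtracting the softmax map with $h=0$ leaves the vector with coordinates

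$$\frac{1+\tau b_j}{M(1+\tau\bar b)}-\frac1M=\frac{\tau}{M}\cdot\frac{b_j-\bar b}{1+\tau\bar b}.$$

Expanding in $\tau$ shows that $\nu$ annihilates $\big((b_j-\bar b)\bar b^{\,n}\big)_j$ for every $n\ge0$. It therefore annihilates

$$\big((b_j-\bar b)\exp(\mathrm i\bar b)\big)_j. \tag{6}$$

By dominated convergence, this remains true when $b$ is a pointwise limit of a uniformly bounded sequence of continuous functions.

Now take real $b,\psi\in C(Y)$ and put $\beta=\lfloor nb\rfloor$, which is such a limit. Apply (6) to $\psi+2\pi M\beta$ and to $\psi$, and subtract. Since $M\bar\beta$ is an integer, the two exponential factors agree. Hence $\nu$ annihilates $\big((\beta_j-\bar\beta)\exp(\mathrm i\bar\psi)\big)_j$. Dividing by $n$ and letting $n\to\infty$ shows that $\nu$ annihilates

$$\big((b_j-\bar b)\exp(\mathrm i\bar\psi)\big)_j\qquad\text{for all real }b,\psi\in C(Y). \tag{7}$$

On $[M]\times Y^M$, the functions $(j,y)\mapsto b(y_j)\exp(\mathrm i\bar\psi(y))$ span a complex algebra that contains the constants and is closed under conjugation. Suppose it does not separate $(j,y)$ from $(j',y')$. Then $y_j=y'_{j'}$, and $y$ and $y'$ have the same empirical measure. A permutation therefore carries one pair to the other, so $\Phi_j(y)=\Phi_{j'}(y')$.

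By the Stone–Weierstrass theorem, $(j,y)\mapsto\Phi_j(y)$ lies in the closure of this algebra. Subtracting the mean over $j$ fixes $\Phi$ and turns the spanning functions into (7). Thus $\nu$ annihilates $\Phi$. □

**Lemma A.2.** *Let $Z\subset\mathbb R^D$ be compact. Let $w:Z^M\to\mathbb R^M$ be equivariant, with $\sum_jw_j$ constant. Suppose each $w_j$ is a finite sum of continuous functions, each depending on at most $g$ of the arguments. Then $w$ lies in the closed linear span $\mathcal W$ of the maps*

$$z\mapsto\operatorname{softmax}\big(h(Lz_1),\dots,h(Lz_M)\big),\qquad L\in\mathbb R^{g\times D},\ h\in C(\mathbb R^g).$$

*Proof.* Let $\Pi$ average a map over simultaneous permutations of its arguments and coordinates, and then subtract the mean coordinate. This is a bounded linear operator. Its images are equivariant and have coordinate sum zero.

By Stone–Weierstrass, a continuous function of $(z_i)_{i\in S}$ is a uniform limit of linear combinations of the functions $\exp\big(\sum_{i\in S}\langle\theta_i,z_i\rangle\big)$. Let $|S|\le g$, and let $\Psi$ have one such exponential in one coordinate and zeros elsewhere. Take the $\theta_i$ as the rows of $L$, padded with zero rows. Then $\Psi$ is a continuous function of $(Lz_1,\dots,Lz_M)$, and so is $\Pi\Psi$. Lemma A.1 with $Y=LZ$ gives $\Pi\Psi\in\mathcal W$.

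By linearity and continuity, $\Pi w\in\mathcal W$. Finally, $w-\Pi w$ is a constant multiple of the uniform vector, which is the softmax map with $h=0$. □

### A.2 Approximating the Softmax

*Proof of Theorem 4.1(1).* Let $p$ attain the minimum in (3). The polynomials $n\mapsto\binom{M-1-n}{s-1}$ for $1\le s\le g$ form a basis of the polynomials of degree less than $g$. Write $p(n)=\sum_{s=1}^g\gamma_s\binom{M-1-n}{s-1}$, and define

$$w_j(t)=\sum_{S\ni j,\ |S|\le g}\gamma_{|S|}\,\frac{\exp(t_j)}{\sum_{i\in S}\exp(t_i)},\qquad t\in\mathbb R^M.$$

Add independent standard Gumbel variables to the $t_i$. Let $r_j\in\{0,\dots,M-1\}$ be the number of perturbed scores above that of key $j$. By the Gumbel-max identity, the fraction above is the probability that $j$ is highest within $S$. Key $j$ is highest in exactly $\binom{M-1-r_j}{s-1}$ sets of size $s$. Therefore

$$w_j(t)=\mathbb E\,p(r_j),\qquad \operatorname{softmax}_j(t)=\mathbb E\,\mathbf 1_{r_j=0}.$$

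Almost surely, the $r_j$ are a permutation of $0,\dots,M-1$. Hence $\sum_jw_j=\sum_np(n)$ is constant, and

$$\|w(t)-\operatorname{softmax}(t)\|_1\le\Gamma(g,M)\qquad\text{for all }t. \tag{8}$$

Put $z_j=(q\otimes k_j,e_j)$, and let $Z$ be a compact set containing all such vectors that arise from the input set. Since $T$ has finite order, its score is a continuous function $t_j=f(z_j)$. Lemma A.2 applies to $z\mapsto w(f(z_1),\dots,f(z_M))$. So for any $\delta>0$, this map is uniformly within $\delta$ in $\ell_1$ of a finite sum

$$\sum_c\zeta_c\operatorname{softmax}\big(h_c(L_cz_1),\dots,h_c(L_cz_M)\big).$$

Each score $h_c(L_cz_j)$ has order at most $g$. Giving head $c$ the value matrix $\zeta_cV$ defines a layer $F\in\mathcal L_g$. By (8) and $\|Vk_j\|\le1$, we have $\|T-F\|\le\Gamma(g,M)+\delta$. □

## B Proof of the Lower Bounds

Every layer in $\mathcal L_g$ satisfies a differential identity that does not depend on its parameters. As $\lambda\to\infty$, this identity reduces any approximation of $T_\lambda$ to a sum of functions of at most $g$ scores. We then replace scores by ranks and apply (4).

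### B.1 A Determinantal Identity

On the test inputs, $q^\top Bk_j$ is affine in $x_j$, and its linear part does not depend on $j$. Each output coordinate of a layer $F\in\mathcal L_g$ is therefore a finite sum of terms

$$\ell(x)\,G(Lx_1,\dots,Lx_M), \tag{9}$$

where $\ell$ is affine, $G$ is continuous and $L\in\mathbb R^{g\times(g+1)}$. For $S\subseteq[M]$ with $|S|=g+1$, define the constant-coefficient operator

$$\Omega_S=\det\big(\partial/\partial x_{ji}\big)_{j\in S,\ 0\le i\le g}.$$

**Lemma B.1.** *Every $F\in\mathcal L_g$ satisfies $\Omega_S^2F=0$ in the sense of distributions.*

*Proof.* Consider one term (9), and write $H(x)=G(Lx_1,\dots,Lx_M)$. Choose $\xi\in\ker L$ with some coordinate $\xi_i=1$. Column operations replace column $i$ of the determinant by $(\xi\cdot\nabla_{x_j})_{j\in S}$ without changing $\Omega_S$. Every entry of this column annihilates $H$, so $\Omega_SH=0$.

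Since $\ell$ is affine, the commutator $A=\Omega_S\ell-\ell\,\Omega_S$ has constant coefficients. Hence $\Omega_S^2(\ell H)=\ell\,\Omega_S^2H+2A\,\Omega_SH=0$. □

### B.2 From Keys to Scores and Ranks

Fix the labels and the norm. Write $T(t)=\sum_j\operatorname{softmax}_j(t)v_j$ and $\partial_S=\prod_{j\in S}\partial_{t_j}$.

**Lemma B.2.** *Suppose $\liminf_{\lambda\to\infty}\operatorname{dist}(T_\lambda,\mathcal L_g)<\eta$. Then there are bounded functions $J_S$ for $|S|\le g$, each depending only on $(t_j)_{j\in S}$, such that*

$$\Big\|T(t)-\sum_{|S|\le g}J_S(t)\Big\|\le\eta\qquad\text{for all }t\in\mathbb R^M.$$

*Proof.* Choose $\eta'<\eta$, a sequence $\lambda\to\infty$, and layers $F_\lambda\in\mathcal L_g$ within $\eta'$ of $T_\lambda$.

**Step 1: General position.** Let $y_j=(x_{j1},\dots,x_{jg})$. For $|S|=g+1$, let $\Delta_S(y)$ be the determinant with rows

$$\big(1,\sigma'(y_{j1}),\dots,\sigma'(y_{jg})\big),\qquad j\in S.$$

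Since $\sigma''(0)=1/2$, the image of $I=(-\frac1{2g},\frac1{2g})$ under $\sigma'$ contains an open interval. We can therefore choose $y_1,\dots,y_M\in I^g$ so that any $g+1$ of the points $\sigma'(y_j)\in\mathbb R^g$ are affinely independent. This gives a nonempty open set $U\subset I^{gM}$ on which no $\Delta_S$ vanishes.

**Step 2: Change of variables.** Use coordinates $(t,y)$, where

$$x_{j0}=t_j/\lambda-\sum_{i=1}^g\sigma(y_{ji}).$$

This is a diffeomorphism with constant Jacobian. Because $|\sigma(s)|\le|s|$, it maps $D_\lambda=(-\lambda/2,\lambda/2)^M\times U$ into the test inputs. In these coordinates, $T_\lambda=T(t)$ and

$$\partial_{x_{j0}}=\lambda\,\partial_{t_j},\qquad \partial_{x_{ji}}=\lambda\,\sigma'(y_{ji})\,\partial_{t_j}+\partial_{y_{ji}}\quad(i\ge1).$$

Consequently,

$$\lambda^{-2g-2}\,\Omega_S^2=\Delta_S(y)^2\,\partial_S^2+\sum_{l=1}^{2g+2}\lambda^{-l}P_l, \tag{10}$$

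where the $P_l$ are differential operators with smooth coefficients that do not depend on $\lambda$.

**Step 3: Passing to the limit.** Extend $F_\lambda-T$ by zero outside $D_\lambda$. These functions are bounded in norm by $\eta'$, so a subsequence converges weak-$*$ in $L^\infty(\mathbb R^M\times U)$. Write the limit as $F_\infty-T$. Then $\|F_\infty-T\|\le\eta'$ almost everywhere.

Pair the identity of Lemma B.1 with a smooth, compactly supported function on $\mathbb R^M\times U$, and use (10). The support lies in $D_\lambda$ for large $\lambda$, and the $F_\lambda$ are uniformly bounded there. The terms with $l\ge1$ therefore tend to zero, which leaves $\Delta_S^2\,\partial_S^2F_\infty=0$. Since $\Delta_S$ does not vanish on $U$, we get $\partial_S^2F_\infty=0$.

Take smooth, compactly supported probability densities $\chi$ on $U$ and $\rho$ on $\mathbb R^M$, and set

$$J(t)=\iint F_\infty(t-s,y)\,\rho(s)\,\chi(y)\,ds\,dy .$$

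The function $J$ is smooth and bounded, each of its derivatives is bounded, and $\partial_S^2J=0$. Since $T$ is Lipschitz, $\|J-T\|\le\eta$ everywhere if $\rho$ is supported close enough to the origin.

**Step 4: Decomposition.** If $H$ is smooth and bounded and $\partial_{t_j}^2H=0$, then $H$ is a bounded affine function of $t_j$, so $\partial_{t_j}H=0$. Apply this to derivatives of $J$, once for each $j\in S$. It gives $\partial_SJ=0$ whenever $|S|=g+1$, and hence whenever $|S|>g$.

Let $t^R$ be $t$ with the coordinates outside $R$ set to zero, and define

$$J_S(t)=\sum_{R\subseteq S}(-1)^{|S\setminus R|}J(t^R).$$

Each $J_S$ is bounded and depends only on $(t_j)_{j\in S}$. Möbius inversion gives $J=\sum_{S\subseteq[M]}J_S$. For nonempty $S$, the function $J_S$ is an iterated integral of $\partial_SJ$, so it vanishes when $|S|>g$. □

A *ranking* is a bijection $j\mapsto r_j$ from $[M]$ to $\{0,\dots,M-1\}$. Its top key $j^*(r)$ is the key of rank zero.

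**Lemma B.3.** *Under the hypothesis of Lemma B.2, for every $\delta>0$ there is a function $\widehat J=\sum_{|S|\le g}\widehat J_S$ on rankings such that $\widehat J_S(r)$ depends only on the relative order of the keys in $S$, and*

$$\|v_{j^*(r)}-\widehat J(r)\|\le\eta+\delta\qquad\text{for every ranking }r.$$

*Proof.* Partition a bounded set containing the ranges of all the $J_S$ into finitely many cells of diameter at most $\delta'$. Let $1\le s\le g$, and consider a set of $s$ positive integers. For each $S$ of size $s$ and each relative order on $S$, assign these integers to $(t_j)_{j\in S}$ in that order, and record the cell containing $J_S(t)$. The resulting list colours the $s$-subsets of $\mathbb N$ with finitely many colours.

By the infinite Ramsey theorem, some infinite set of integers is homogeneous for every $s\le g$. Choose $\tau_0>\dots>\tau_{M-1}$ from this set, and put $t_j=\tau_{r_j}$. The cell containing $J_S(t)$ now depends only on the relative order of $S$. Let $\widehat J_S(r)$ be a fixed point of that cell.

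For small $\delta'$, this changes the sum by at most $\delta/2$. If $\tau_0-\tau_1$ is chosen large enough, then also $\|T(t)-v_{j^*(r)}\|\le\delta/2$. □

### B.3 The Pointer Test

*Proof of Theorem 4.1(2).* Let $\eta>\liminf_\lambda\operatorname{dist}(T_\lambda,\mathcal L_g)$ and $\delta>0$, and take $\widehat J$ from Lemma B.3. Let $\alpha$ attain the maximum in (4), and let $r$ be a uniformly random ranking. We claim that for every $j$ and every $S$ with $|S|\le g$,

$$\mathbb E\big[\alpha_{r_j}\ \big|\ \text{relative order of }S\big]=0. \tag{11}$$

If $j\notin S$, then $r_j$ is conditionally uniform, and $\sum_n\alpha_n=0$. Now suppose that $j\in S$, that $|S|=s$, and that exactly $i$ keys of $S$ precede $j$. The ranks occupied by $S$ form a uniformly random $s$-set, so the conditional probability of $r_j=n$ is

$$\binom ni\binom{M-1-n}{s-1-i}\Big/\binom Ms .$$

This is a polynomial in $n$ of degree $s-1<g$. The constraints in (4) give (11).

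By (11), $\mathbb E\sum_j\alpha_{r_j}[\widehat J(r)]_j=0$. The labels are basis vectors, so $\sum_j\alpha_{r_j}[v_{j^*(r)}]_j=\alpha_0$ for every $r$. Since $|\alpha_n|\le1$,

$$\Gamma(g,M)=\alpha_0=\mathbb E\sum_j\alpha_{r_j}\big[v_{j^*(r)}-\widehat J(r)\big]_j\le\eta+\delta .$$

Hence $\liminf_\lambda\operatorname{dist}(T_\lambda,\mathcal L_g)\ge\Gamma(g,M)$. Only one head of $T_\lambda$ has nonzero values, so part 1 gives the matching upper bound for every $\lambda$. □

### B.4 The Scalar Test

*Proof of Theorem 4.3.* The zero layer has error at most one, so only the lower bound is needed.

Define the Thue–Morse words by $\omega_1=(+,-)$ and $\omega_{i+1}=\omega_i\bar\omega_i$, where the bar flips all signs. Every word of length at most $i$ occurs equally often as a subsequence of $\omega_i$ and of $\bar\omega_i$. This is clear for $i=1$. For the induction step, compare $\omega_i\bar\omega_i$ with $\bar\omega_i\omega_i$. Occurrences lying within a single half contribute the same total to both. Every other occurrence of a word of length at most $i+1$ splits into two nonempty words of length at most $i$, whose counts agree by induction.

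Let $r^+$ be a random ranking that places the first $2^g$ keys on top, uniformly subject to their labels spelling $\omega_g$. It places the remaining keys below them in a fixed order. Define $r^-$ in the same way from $\bar\omega_g$.

Take distinct $j_1,\dots,j_s\le2^g$ with $s\le g$. The probability that these keys appear in this order is the number of occurrences of $(v_{j_1},\dots,v_{j_s})$ as a subsequence, divided by the number of label-respecting placements of these keys. Both numbers are the same for $r^+$ and $r^-$. So the relative order of any set of at most $g$ keys has the same law under both rankings.

For any $\eta>\liminf_\lambda\operatorname{dist}(T_\lambda,\mathcal L_g)$, the function from Lemma B.3 therefore satisfies $\mathbb E\widehat J(r^+)=\mathbb E\widehat J(r^-)$. The top label is always $+1$ under $r^+$ and always $-1$ under $r^-$. Hence $\eta+\delta\ge1$ for every $\delta>0$. □

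## C An Explicit Bound for One ReLU Unit

*Proof of Theorem 4.4.* Put $s=\ln\lambda/(2\lambda)$. We may assume $s\le1/10$, since otherwise the claimed bound is negative.

**Restricting the input.** Fix $x_j=(-1,-1)$ for $j>2$. Write the first two keys as the columns of

$$[\,x_1\ \ x_2\,]=\frac12\begin{pmatrix}1&-1\\-1&1\end{pmatrix}+X,\qquad X\in[-\tfrac12,\tfrac12]^{2\times2}.$$

Their scores are $\lambda(\frac12+X_{11})$ and $\lambda(\frac12+X_{22})$, both nonnegative. All other scores equal $-\lambda$. Thus $R_\lambda$ is within $(M-2)\exp(-\lambda)$ of

$$R(X)=\tanh\big(\lambda(X_{11}-X_{22})/2\big).$$

Let $F\in\mathcal L_1$ and $\eta=\sup_X|F-R|$. We may assume $\eta\le1$, so that $|F|\le2$. By (9), $F$ is a finite sum of terms $\ell(X)G(LX)$, where $\ell$ is affine and $L$ is a row vector.

**An annihilating measure.** Let $(\xi_1,\xi_2)$ be uniform on the disc of radius $1/5$ centred at the origin. Let $\mu_+$ and $\mu_-$ be the laws of

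$$\begin{pmatrix}\xi_1&-\xi_2\\ \xi_2&\xi_1\end{pmatrix}\qquad\text{and}\qquad\begin{pmatrix}\xi_1&\xi_2\\ \xi_2&-\xi_1\end{pmatrix}.$$

Under either law, $LX$ is uniform on the centred disc of radius $\|L\|_2/5$. So $\mu=\mu_+-\mu_-$ annihilates every continuous function of $LX$.

It follows that $\mu*\mu$ annihilates $\ell(X)G(LX)$ and all its translates. Indeed, $\ell(X+X')$ is a function of $X$ plus a function of $X'$, and in each of the two resulting terms we can integrate first over the other variable.

Let $D=\operatorname{diag}(1,-1)$ and $\theta=\delta_{sD}-\delta_{-sD}$. Then $\int F\,d(\theta*\mu*\mu)=0$. Split this measure as $\nu_0+\nu_1$, where

$$\nu_0=\theta*\mu_+*\mu_+,\qquad \nu_1=(\theta*\mu_-)*(\mu_--2\mu_+).$$

Both are supported on matrices whose entries have modulus at most $2/5+s\le1/2$.

**Estimating the two parts.** The measure $\nu_0$ is a difference of two probability measures. We have $X_{11}-X_{22}=2s$ on the first and $X_{11}-X_{22}=-2s$ on the second. Therefore

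$$\int F\,d\nu_0\ge2\big(\tanh(\lambda s)-\eta\big).$$

The matrix $D$ lies in the plane supporting $\mu_-$. So $\theta*\mu_-$ is the difference of the uniform laws on two coplanar discs of radius $1/5$ whose centres are $2s$ apart, measured in the coordinates $(\xi_1,\xi_2)$. Their symmetric difference has area at most $8s/5$, so $\theta*\mu_-$ has total variation norm at most $40s/\pi$. The norm of $\nu_1$ is then at most $120s/\pi\le40s$, and $|\int F\,d\nu_1|\le80s$.

The two integrals sum to zero, so

$$\eta\ge\tanh(\lambda s)-40s=\frac{\lambda-1}{\lambda+1}-\frac{20\ln\lambda}{\lambda}\ge1-\frac{2+20\ln\lambda}{\lambda}.$$

Subtracting $(M-2)\exp(-\lambda)$ gives the claim. □
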